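\documentclass[runningheads]{llncs}
\usepackage{fullpage,amsmath,amssymb,tcolorbox}
\usepackage[T1]{fontenc}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\lpn}{\mathsf{LPN}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Merge}{\operatorname{Merge}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}

\title{Hardness Amplification for (Sparse) LPN by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the hardness amplification theorem of Aggarwal, Gupta and
Li~\cite{AGL26} for Learning Parity with Noise ($\lpn$). The theorem turns a solver with
success probability $\eps$, in dimension $kn$ and at noise rate at most $k\eta$, into a solver
with success probability $1-\delta$ in dimension $n$ and at noise rate $\eta$, where
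$k=\Theta(\frac1\delta\log\frac1\eps)$.

Our reduction calls the solver $L$ times and keeps the candidate secret that satisfies the most
equations. A symmetry argument shows that its success probability $p$ obeys
$p^k\ge\eps-k/(L+1)$. The proof needs no sampler lemma, no concentration inequality and no bound
on the distance of a random code. It covers dense and approximate-sparse $\lpn$ over $\F_q$ at
once, for every noise rate, every number of samples and every $k\ge\frac1\delta\ln\frac2\eps$.
\end{abstract}

\section{Introduction}

\paragraph{Learning Parity with Noise.}
An instance of Search-$\lpn$ is a random system of $m$ linear equations in $n$ unknowns over a
finite field, with a planted solution $\vec s$, in which each right-hand side has been corrupted
independently at some rate $\eta$. The task is to find $\vec s$. Its presumed hardness is a
standard assumption in cryptography~\cite{BFKL93,Ale03}. So is the hardness of Sparse-$\lpn$,
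where each equation involves only a few unknowns.

\paragraph{Self-amplification.}
Applications need $\lpn$ to be hard on nearly every instance. Aggarwal, Gupta and
Li~\cite{AGL26} showed that this follows, after a change of parameters, from hardness on a small
fraction of instances. Their main theorem~\cite[Theorem~2]{AGL26} is an efficient reduction that
solves $\lpn_{q,\eta,n,m}$ with probability $1-\delta$, using an oracle that solves
$\lpn_{q,1-(1-\eta)^k,kn,m}$ with probability $\eps$. With $H_q$ the $q$-ary entropy function,
it assumes
\begin{equation}\label{eq:old}
\eta<\frac18,\qquad m>\frac{2n}{1-H_q(4\eta)},\qquad \delta>q^{-\Omega(n)},\qquad
\frac{192}{\delta}\log\frac8\eps<k<\frac\eps8\min\bigl(q^n,e^{\eta m/3}\bigr).
\end{equation}

\paragraph{The approach of Aggarwal, Gupta and Li.}
Their proof has three parts. An embedding merges $k$ small instances into a large one. The
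sampler lemma of Hirahara and Shimizu~\cite{HS23} shows that, for most inputs, merging the input
with $k-1$ fresh instances and calling the oracle reveals the secret with probability
$\Omega(\eps)$. Finally, a unique decoding theorem supplies a test that recognizes the secret.
The embedding takes a few lines. The other two parts hold nearly all the work and produce all
the conditions in~\eqref{eq:old}, and the last has to be redone for sparse matrices.

\begin{question}\em
Is there a direct proof of self-amplification for $\lpn$ that needs neither a sampler lemma nor
unique decoding?
\end{question}

\subsection{Our contributions and techniques}

We give such a proof. It keeps the embedding and replaces each of the other two parts by one
observation.

\medskip\noindent\textbf{Comparison in place of verification.}
The reduction never has to decide whether a candidate is the secret. It only has to decide which
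of two candidates is more likely to be the secret. By Bayes' rule this is the one that violates
fewer equations, whatever the matrix is. So the reduction runs $L$ independent trials and keeps
the best candidate.

\medskip\noindent\textbf{Symmetry in place of a sampler.}
Take $k$ independent instances. Run the oracle once on their merge, and run the reduction
separately on each of them. Seen from a randomly chosen instance, that one oracle call is just an
$(L+1)$-st trial, so it beats the other $L$ with probability at most $1/(L+1)$. Hence, except
with probability $k/(L+1)$, the reduction does at least as well as the oracle on all $k$
instances. The $k$ runs of the reduction are independent, which gives $p^k\ge\eps-k/(L+1)$.

\medskip\noindent\textbf{Summary of results.}
\begin{itemize}
\item \textbf{Search-$\lpn$.} Theorem~\ref{thm:main} is the main theorem of~\cite{AGL26}, with
\eqref{eq:old} replaced by the single weaker condition $k\ge\frac1\delta\ln\frac2\eps$.
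\item \textbf{Sparse-$\lpn$.} The proof works for any distribution of the matrix entries, so the
approximate-sparse theorem~\cite[Theorem~3]{AGL26} is a special case. Its hypothesis
$m\ge48n^3\log q/\sigma^2$ is no longer needed.
\end{itemize}

\subsection{Discussion and Comparison to Prior Work}

\paragraph{Relation to~\cite{AGL26} and~\cite{HS23}.}
The embedding (Lemma~\ref{lem:merge}) and the row filtering in Section~\ref{sec:sparse} are due
to~\cite{AGL26}, and we prove both again here. One trial of our reduction is the classical direct
product reduction analyzed in~\cite{HS23}. We drop the sampler lemma, with its set of hard
instances, Chernoff bound and double counting. We also drop the volume estimate for Hamming
balls, the Gilbert--Varshamov bound, the tail bound on the noise, their sparse counterparts, and
the accounting for instances that cannot be decoded.

Theorem~\ref{thm:main} uses $\lceil2k/\eps\rceil$ oracle calls. This is within the polynomial
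bound stated in~\cite{AGL26}, but above the $O(\frac1\eps\log\frac1\delta)$ calls made in the
proof there. Appendix~\ref{app} shows that our reduction also works with that many calls.

\paragraph{Other direct product theorems.}
Bounding the oracle's success by a product of $k$ single-instance terms plus a union bound goes
back to Yao's amplification of one-way functions~\cite{Yao82} (see~\cite[Section~2.3]{Gol01}).
Lanzenberger and Maurer~\cite{LM21} give a sharp and general form of it. This is the shortest
earlier route to the theorem that we know of. It requires the reduction to recognize a correct
answer, so for $\lpn$ it still needs the unique decoding step.

Keeping the best of many trials is the reduction that Goldenberg and Karthik~\cite{GK20} use for
optimization problems. They analyze it with a sampling lemma of Feige and Kilian, and they need
an optimal solution of the merged instance to yield optimal solutions of its parts. For $\lpn$
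this can fail, since errors may cancel, and an optimal solution need not be the secret.

Canetti, Halevi and Steiner~\cite{CHS05} (see also~\cite{HS11}) obtain success probability close
to $\eps^{1/k}$ for puzzles whose answers only the generator can check. Together with the
embedding, their theorem would also remove the decoding hypotheses. Their reduction is more
involved: it searches for good partial inputs one coordinate at a time, estimating conditional
success probabilities by sampling. Our contribution is therefore the proof more than the wider
range of parameters.

\paragraph{Classical ingredients.}
That a closer codeword is a likelier one is a textbook fact of coding theory. The bound $1/(L+1)$
is the familiar leave-one-out argument, used in learning theory for instance in~\cite{HLW94}. We
have not seen the two combined to prove a direct product theorem.

\subsection{Organization of the Paper}

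Section~\ref{sec:prelim} defines the problems and computes the likelihood of a candidate.
Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:sparse} derives the sparse
results, and Appendix~\ref{app} gives two refinements. The main theorem depends on neither of
these last two parts.

\section{Preliminaries}\label{sec:prelim}

Throughout, $q$ is a prime, $[k]=\{1,\dots,k\}$, and $\|\vec v\|_0$ is the Hamming weight of
$\vec v$. A sample of $\Ber_q(\eta)$ is \emph{active} with probability $\eta$, in which case it
is uniform in $\F_q$. Otherwise it is $0$. We write $\phi_k(\eta)=1-(1-\eta)^k$.

\subsection{Variants of $\lpn$}

\begin{definition}[$\lpn^\nu_{q,\eta,n,m}$]
Let $\nu$ be a distribution on $\F_q$ and let $\eta\in(0,1)$. Draw independently a matrix
$\vec A\sim\nu^{m\times n}$, a uniform secret $\vec s\in\F_q^n$ and a noise vector
$\vec e\sim\Ber_q(\eta)^m$. The instance is $x=(\vec A,\vec b)$ with
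$\vec b=\vec A\vec s+\vec e$. A solver succeeds if it outputs $\vec s$ on input $x$.
\end{definition}

The problems studied in~\cite{AGL26} are the following.
\begin{enumerate}
\item $\lpn_{q,\eta,n,m}$ is the case of uniform $\nu$.
\item $\lpn^{\approx\sigma}_{q,\eta,n,m}$ is the case where $\nu$ gives a uniform nonzero element
with probability $\sigma/n$, and $0$ otherwise.
\item $\lpn^{=\sigma}_{q,\eta,n,m}$ is defined in the same way, except that the rows of $\vec A$
are independent uniform vectors of weight exactly $\sigma$.
\item The binary problems, written without $q$, flip each label with probability $\eta<1/2$. They
are the cases $q=2$ with noise parameter $2\eta$.
\end{enumerate}

Success probabilities are over $\vec A,\vec s,\vec e$ and all coins. An oracle may be randomized,
with fresh coins in each call, and we read a malformed answer as the zero vector. Field
operations and samples from $\nu$ and $\Ber_q(\eta)$ count as single steps.

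\subsection{Likelihood of a Candidate Secret}

For an instance $x=(\vec A,\vec b)$ and a candidate $\vec v\in\F_q^n$, let
$\pi_x(\vec v)=\Pr[\vec s=\vec v\mid x]$.

\begin{lemma}\label{lem:bayes}
For each fixed instance $x=(\vec A,\vec b)$, the probability $\pi_x(\vec v)$ is a decreasing
function of $\|\vec b-\vec A\vec v\|_0$.
\end{lemma}
\begin{proof}
The secret is uniform, so by Bayes' rule $\pi_x(\vec v)$ is proportional to
\[
\Pr[\vec e=\vec b-\vec A\vec v]=(\eta/q)^{w}\,(1-\eta+\eta/q)^{m-w},
\qquad w=\|\vec b-\vec A\vec v\|_0 .
\]
This decreases with $w$. \qed
\end{proof}

\section{Hardness Self-Amplification for Search-$\lpn$}\label{sec:main}

We now prove the main theorem. Taking $\nu$ uniform gives~\cite[Theorem~2]{AGL26},
because~\eqref{eq:old} implies our condition on $k$.

\begin{theorem}\label{thm:main}
Let $m,n,k$ be positive integers, let $\nu$ be a distribution on $\F_q$, and let
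$\eta,\delta\in(0,1)$ and $\eps\in(0,1]$, with $k\ge\frac1\delta\ln\frac2\eps$. There is a
reduction that, given an oracle $\cO$ solving $\lpn^\nu_{q,\phi_k(\eta),kn,m}$ with probability
at least $\eps$, solves $\lpn^\nu_{q,\eta,n,m}$ with probability at least $1-\delta$. It makes
$\lceil2k/\eps\rceil$ oracle calls and takes $O(kmn)$ steps per call.
\end{theorem}

We begin with the embedding. For instances $x_i=(\vec A_i,\vec b_i)$, put
\[
\Merge(x_1,\dots,x_k)=\bigl([\vec A_1\mid\cdots\mid\vec A_k],\ \vec b_1+\dots+\vec b_k\bigr).
\]

\begin{lemma}\label{lem:merge}
Let $x_1,\dots,x_k$ be independent instances of $\lpn^\nu_{q,\eta,n,m}$ with secrets
$\vec s_1,\dots,\vec s_k$. Then $\Merge(x_1,\dots,x_k)$ is distributed as an instance of
$\lpn^\nu_{q,\phi_k(\eta),kn,m}$ with secret $(\vec s_1,\dots,\vec s_k)$.
\end{lemma}
\begin{proof}
The merged matrix has distribution $\nu^{m\times kn}$, the merged secret is uniform, and the
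noise is $\vec e_1+\dots+\vec e_k$. These three are independent, and so are the coordinates of
the noise. Each coordinate is a sum of $k$ independent samples of $\Ber_q(\eta)$. It is $0$ if
none of them is active, which has probability $(1-\eta)^k$, and it is uniform otherwise. \qed
\end{proof}

\begin{tcolorbox}[title={Reduction $\cR_L$ on input $x=(\vec A,\vec b)$},colback=white]
Run $L$ independent \emph{trials}, each as follows.
\begin{enumerate}
\item Choose $i\in[k]$ uniformly and set $x_i=x$. For $j\ne i$, draw a fresh instance $x_j$ of
$\lpn^\nu_{q,\eta,n,m}$.
\item Let $(\vec z_1,\dots,\vec z_k)=\cO(\Merge(x_1,\dots,x_k))$. The trial returns the candidate
$\vec z_i\in\F_q^n$.
\end{enumerate}
Among the $L$ candidates, output the first $\vec v$ that minimizes $\|\vec b-\vec A\vec v\|_0$.
\end{tcolorbox}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $p$ be the success probability of $\cR_L$. Draw independent instances $x_1,\dots,x_k$ with
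secrets $\vec s_1,\dots,\vec s_k$. Using independent coins, run the oracle once on their merge
and the reduction once on each of them:
\[
(\vec z_1,\dots,\vec z_k)=\cO(\Merge(x_1,\dots,x_k)),\qquad \vec r_i=\cR_L(x_i).
\]
Put $Z_i=\pi_{x_i}(\vec z_i)$ and $R_i=\pi_{x_i}(\vec r_i)$. If we condition on the instances and
all the coins, then the outputs are fixed, while the secrets are independent with distributions
$\pi_{x_1},\dots,\pi_{x_k}$. Therefore
\begin{equation}\label{eq:products}
\E\prod_{i}Z_i=\Pr[\vec z_i=\vec s_i\text{ for all }i]\ge\eps,
\qquad
\E\prod_{i}R_i=\Pr[\vec r_i=\vec s_i\text{ for all }i]=p^k,
\end{equation}
by Lemma~\ref{lem:merge} and by the independence of the $k$ runs, respectively.

Choose $I\in[k]$ uniformly and independently of everything else. Given the instance $x_I$, the
position $I$ is still uniform and the other $k-1$ instances are still fresh. So $\vec z_I$ is
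distributed as the result of a trial on $x_I$, and it is independent of the $L$ trials inside
$\cR_L(x_I)$. Given $x_I$, we thus have $L+1$ independent and identically distributed candidates.
By Lemma~\ref{lem:bayes}, $Z_I>R_I$ means that $\vec z_I$ violates strictly fewer equations than
each of the other $L$. At most one of the $L+1$ candidates can beat all the others in this way,
so by symmetry $\Pr[Z_I>R_I]\le1/(L+1)$. Hence
\[
\Pr[Z_i>R_i\text{ for some }i]\;\le\;\sum_{i}\Pr[Z_i>R_i]\;=\;k\Pr[Z_I>R_I]\;\le\;\frac{k}{L+1}.
\]

Outside this event $\prod_iZ_i\le\prod_iR_i$, and on it $\prod_iZ_i\le1$. Taking expectations
and using~\eqref{eq:products},
\[
\eps\;\le\;p^k+\frac{k}{L+1}.
\]
For $L=\lceil2k/\eps\rceil$ this gives $p^k\ge\eps/2\ge e^{-\delta k}$, so
$p\ge e^{-\delta}\ge1-\delta$. Building one query and scoring its candidate takes $O(kmn)$
steps. \qed
\end{proof}

Taking $q=2$, uniform $\nu$ and noise parameter $2\eta$ gives the binary statement.

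\begin{corollary}\label{cor:binary}
Let $\eta\in(0,1/2)$ and $k\ge\frac1\delta\ln\frac2\eps$. Given an oracle solving
$\lpn_{\frac{1-(1-2\eta)^k}{2},kn,m}$ with probability at least $\eps$, the reduction of
Theorem~\ref{thm:main} solves $\lpn_{\eta,n,m}$ with probability at least $1-\delta$.
\end{corollary}

\section{Hardness of Sparse Search-$\lpn$}\label{sec:sparse}

We state the results over $\F_q$. Their binary forms follow as in Corollary~\ref{cor:binary}.

\subsection{Approximate Sparsity}

Since $\sigma/n=k\sigma/(kn)$, sparsity $\sigma$ in dimension $n$ and sparsity $k\sigma$ in
dimension $kn$ correspond to the same $\nu$. The following is therefore a special case of
Theorem~\ref{thm:main}. It contains~\cite[Theorem~3]{AGL26}.

\begin{corollary}\label{cor:approx}
Let $k\ge\frac1\delta\ln\frac2\eps$. Given an oracle solving
$\lpn^{\approx k\sigma}_{q,\phi_k(\eta),kn,m}$ with probability at least $\eps$, the reduction of
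Theorem~\ref{thm:main} solves $\lpn^{\approx\sigma}_{q,\eta,n,m}$ with probability at least
$1-\delta$.
\end{corollary}

\subsection{Exact Sparsity}

To use an exact-sparse oracle we discard rows of the wrong weight, following~\cite{AGL26}. We
need two standard facts about the binomial distribution:
\begin{itemize}
\item $\Pr[\Bin(N,w/N)=w]\ge1/\sqrt{8w}$ for integers $0<w<N$
\cite[Chapter~10, Lemma~7]{MS77};
\item $\Pr[\Bin(M,\rho)\ge\lfloor M\rho\rfloor]\ge1/2$ \cite{KB80}.
\end{itemize}

\begin{corollary}\label{cor:exact}
Let $1\le\sigma<n$ be an integer, let $k\ge\frac1\delta\ln\frac4\eps$, and let
$M=\lceil3\sqrt{k\sigma}\,m\rceil$. Given an oracle solving
$\lpn^{=k\sigma}_{q,\phi_k(\eta),kn,m}$ with probability at least $\eps$, one can solve
$\lpn^{\approx\sigma}_{q,\eta,n,M}$ with probability at least $1-\delta$ in $O(k^2Mn/\eps)$ steps.
\end{corollary}
\begin{proof}
In an instance of $\lpn^{\approx k\sigma}_{q,\phi_k(\eta),kn,M}$, each row independently has
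weight $k\sigma$ with some probability $\rho\ge1/\sqrt{8k\sigma}$. As $M\rho\ge m$, there are at
least $m$ such rows with probability at least $1/2$. Conditioned on their positions, the first
$m$ of them and their labels form an instance of $\lpn^{=k\sigma}_{q,\phi_k(\eta),kn,m}$ with the
same secret. Passing it to the oracle solves $\lpn^{\approx k\sigma}_{q,\phi_k(\eta),kn,M}$ with
probability at least $\eps/2$. Now apply Corollary~\ref{cor:approx}. \qed
\end{proof}

\begin{remark}
Theorems~5 and~6 of~\cite{AGL26} are stated with $M=\lceil3\sqrt\sigma\,m\rceil$. The filtering
step is applied at sparsity $k\sigma$, however, so the composition described there also gives
$M=\lceil3\sqrt{k\sigma}\,m\rceil$. We do not claim the smaller value. This does not affect their
main theorem or its approximate-sparse version.
\end{remark}

\appendix
\section{Two Refinements}\label{app}

The argument of~\cite{AGL26} has two features that are not part of the theorem's statement. It
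makes only $O(\frac1\eps\log\frac1\delta)$ oracle calls, and repetition makes its error
exponentially small on most instances. Our reduction has both features. We keep the setting of
Theorem~\ref{thm:main} and write $\beta_L$ for the failure probability of $\cR_L$.

\begin{lemma}
If $k\ge\frac4\delta\ln\frac2\eps$ and $L\ge1+\frac8\eps\ln\frac1\delta$, then
$\beta_L\le\delta$.
\end{lemma}
\begin{proof}
For any $L\ge1$, consider the experiment in the proof of Theorem~\ref{thm:main} and let
$D=\sum_i\max(Z_i-R_i,0)$. Since $\vec z_I$ is an $(L+1)$-st trial on $x_I$, we have
$1-\beta_{L+1}=\E\max(Z_I,R_I)$ and $1-\beta_L=\E R_I$. So
$\beta_L-\beta_{L+1}=\E[D]/k\ge0$.

Suppose that $\beta=\beta_L>\delta$. From $t\le e^{t-1}$ we get
$\prod_iZ_i\le e^D\prod_ie^{-(1-R_i)}$. The $R_i$ are independent with mean $1-\beta$, and
$e^{-w}\le1-w/2$ on $[0,1]$, so $\E\prod_ie^{-(1-R_i)}\le e^{-k\beta/2}$. Splitting according to
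whether $D>k\beta/4$ and applying Markov's inequality,
\[
\eps\le\E\prod_iZ_i\le\Pr[D>k\beta/4]+e^{-k\beta/4}\le\frac{4\,\E[D]}{k\beta}+\frac\eps2 .
\]
Thus $\beta_{L+1}\le(1-\eps/8)\beta_L$ whenever $\beta_L>\delta$. As $\beta_1\le1$, the lemma
follows. \qed
\end{proof}

\begin{lemma}
Suppose that $\beta_L\le\delta$. With probability at least $1-5\delta$ over the instance $x$ and
its secret $\vec s$, we have $\Pr[\cR_{tL}(x)\ne\vec s]\le2^{-t}$ for every integer $t\ge1$.
\end{lemma}
\begin{proof}
By Markov's inequality, $\cR_L(x)$ finds $\vec s$ with probability at least $1/2$, except on a
set of pairs $(x,\vec s)$ of measure at most $2\delta$. Since
$\E[1-\pi_x(\cR_L(x))]=\beta_L$, it also gives $\Pr[\pi_x(\cR_L(x))\le1/2]\le2\delta$, and hence
$\Pr[\pi_x(\vec s)\le1/2]\le3\delta$. For every remaining pair, $\vec s$ is the unique maximizer
of $\pi_x$, so by Lemma~\ref{lem:bayes} the reduction outputs $\vec s$ whenever some trial
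returns it. Each of $t$ independent batches of $L$ trials contains such a trial with probability
at least $1/2$. \qed
\end{proof}

\end{document}
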